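# Efficient Inference for Low-Rank Tensor Models below the $p^{3/2}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen and Han proved that a general linear functional of a low-Tucker-rank $p\times p\times p$ regression tensor has an asymptotically normal and efficient estimator when $n\gtrsim p^2$, provided an accurate initial estimate is supplied. The sample size $p^{3/2}$ is usually regarded as the computational limit for such results. We show that this limit depends on the functional. Let $\tau$ be the fraction of the norm of the loading tensor that lies in the tangent space at the signal. For bounded ranks, constant signal-to-noise ratio and almost every fixed core, we give a polynomial-time estimator that is asymptotically normal and efficient when $n\gg p\min\{\tau^{-1},\sqrt p\}$. It needs no initial estimate, no incoherence condition and no rank restriction on the loading. An alignment condition remains only when $\tau<p^{-1/2}$. The method uses the loading itself to start the recovery of the signal. We prove a matching lower bound, up to logarithmic factors, for estimators of polylogarithmic degree. Both results also hold for Gaussian tensor PCA.

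## 1 Introduction

Low-rank tensor models are used in imaging, recommendation and econometrics. The quantity of interest is often one linear functional $\langle\mathcal T,\mathcal A\rangle$ of the signal $\mathcal T$, with a loading tensor $\mathcal A$ chosen by the analyst. The loading is frequently correlated with the signal, as in the following tasks.

*Task 1: An influential entry.* The loading selects an entry, and one of its indices, such as a hub in a network, has high leverage.

*Task 2: A group average.* The loading averages over groups on which the factors have nonzero mean.

*Task 3: Prediction at a structured input.* The loading is an image of full rank that shares features with the regression tensor.

Xu, Chen and Han [17] identified the efficient standard error in tensor regression as $\sigma s_{\mathcal A}/\sqrt n$. Here $s_{\mathcal A}$ is the norm of the projection of $\mathcal A$ onto the tangent space at $\mathcal T$. An estimator that ignores the low rank has $\|\mathcal A\|_{\rm F}$ in place of $s_{\mathcal A}$. We call
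$$\tau=s_{\mathcal A}/\|\mathcal A\|_{\rm F}$$
the *alignment* of the loading.

Their main theorem covers general loadings at $n\gtrsim p^2$, where $p$ is the largest dimension. Smaller samples require a low-rank loading and an incoherence condition, which limits the correlation between loading and signal. All of their central limit theorems for regression assume an initial estimate, and the standard polynomial-time constructions of one need $n\gtrsim p^{3/2}$ [4]. This leaves the following question.

- **How many samples does a polynomial-time procedure need for efficient inference on a given functional?**

### 1.1 Main results

Table 1 summarizes the answer for bounded ranks and condition number. In the regression rows, the signal strength $\lambda$ is comparable to the noise level $\sigma$. The quantity $\phi$, defined in Section 3.3, equals one for rank-one signals and is positive for almost every core tensor.

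| Model and loading | Xu–Chen–Han, initial estimate assumed | This paper, polynomial time from the data alone |
|---|---|---|
| Regression, general | $n\gtrsim p^2$ | $n\gg p^{3/2}$ |
| Regression, general, $\tau\ge p^{-1/2}$, $\phi\gtrsim1$ | $n\gtrsim p^2$ | $n\gg p/\tau$ |
| Gaussian PCA, general | $\lambda/\sigma\gtrsim p$ | $\lambda/\sigma\gg p^{3/4}$ |
| Gaussian PCA, general, $\tau\ge p^{-1/2}$, $\phi\gtrsim1$ | $\lambda/\sigma\gtrsim p$ | $\lambda/\sigma\gg\sqrt{p/\tau}$ |

*Table 1. Sufficient conditions for efficient inference. Rows one and three also require the alignment condition (6), which is implied by that of [17].*

**Inference below $p^{3/2}$.** The main contribution is rows two and four. When $\tau\asymp1$, efficient inference is possible in polynomial time as soon as $n$ is large compared with the number of parameters. Theorem 3.1 gives a Berry–Esseen bound for every core, condition number and loading. It allows dependent design entries and noise with only three moments.

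**Optimality.** Theorem 3.3 shows that slightly below $n=p/\tau$, low-degree estimators cannot improve by more than logarithmic factors on ignoring the low rank altogether.

### 1.2 Related work

Inference for low-rank tensors has also been studied in [1, 7, 9, 15, 16]. Ma and Xia [9] show that in incoherent tensor completion an independent warm start permits inference at the statistically optimal sample size. Their polynomial-time results use the usual computational thresholds. For regression and PCA, those thresholds come from [4, 20].

Side information is known to make tensor recovery easier. Montanari and Richard [10] assume a noisy copy of the spike, and Li and Ng [6] assume approximate knowledge of a singular subspace. The closest precedent for our rate is the threshold of Luo and Zhang [8] for recovering a planted constant block of side $k$. It reads $\lambda^2/\sigma^2\asymp p/\tau$ with $\tau=k/p$. Here the only extra input is the loading, which is already part of the inference problem and may be an arbitrary tensor. The signal has general Tucker rank, and the conclusion is an efficient confidence interval.

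Several tools are borrowed:

- Debiasing is as in [17].
- The subspace iteration is related to tensor Krylov methods [12].
- The reconstruction formula (3) comes from [18, 19].
- Using separate folds for the factors of a product appears in [5, 11].
- The lower bound adapts the cumulant method of Schramm and Wein [13] to regression. See [3] for recent low-degree estimation bounds in tensor PCA.

### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 treat regression and PCA, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Notation

The signal is $\mathcal T=\mathcal G\times_1U_1\times_2U_2\times_3U_3\in\mathbb R^{p_1\times p_2\times p_3}$. It has known Tucker rank $(r_1,r_2,r_3)$, and each $U_j$ has orthonormal columns. Put $p=\max_jp_j\ge2$ and $r=\max_jr_j$. Write $T_j=\mathrm{Mat}_j(\mathcal T)$, and likewise for other tensors. Let $\lambda=\min_j\sigma_{r_j}(T_j)$ and $\kappa=\max_j\|T_j\|/\lambda$.

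For a triple of matrices $B=(B_1,B_2,B_3)$, write $\mathcal T\times B=\mathcal T\times_1B_1\times_2B_2\times_3B_3$ and $B_{-j}=B_{j+2}\otimes B_{j+1}$, with indices modulo 3. Thus $\mathrm{Mat}_j(\mathcal T\times B)=B_jT_jB_{-j}^\top$. For a matrix $B$, let $P_B$ be the orthogonal projector onto its column space and $B^+$ its pseudoinverse. Let $\|\mathcal Z\|_{\rm inj}$ be the maximum of $\langle\mathcal Z,x\otimes y\otimes z\rangle$ over unit vectors.

The projection of $\mathcal A$ onto the tangent space is the orthogonal sum $\mathcal A^{\rm tan}=\sum_{j=0}^3\mathcal A^{(j)}$, where
$$\mathcal A^{(0)}=\mathcal A\times P_U,\qquad \mathrm{Mat}_j(\mathcal A^{(j)})=(I-P_{U_j})A_jP_{T_j^\top}\quad(j=1,2,3).$$
We assume $s_{\mathcal A}=\|\mathcal A^{\rm tan}\|_{\rm F}>0$ and put $a_{\mathcal A}=\max_j\|U_j^\top A_j\|_{\rm F}$. Note that $\|A_jP_{T_j^\top}\|_{\rm F}\le s_{\mathcal A}$.

Constants $c,C$, and those implicit in $\lesssim$, depend only on $r$ and on the constant $M$ below. In asymptotic statements $p\to\infty$ with $r,M$ fixed, and $x\gg y$ means $x/y\to\infty$.

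## 3 Inference for Tensor Regression

### 3.1 Problem Setting

We observe i.i.d. pairs $(\mathcal X_i,y_i)$ with
$$y_i=\langle\mathcal T,\mathcal X_i\rangle+\xi_i,\qquad i=1,\dots,n.$$

**Assumption 1 (Design).** For every fixed $\mathcal H$, the variable $\langle\mathcal X_i,\mathcal H\rangle$ has mean zero, variance $\|\mathcal H\|_{\rm F}^2$ and $\psi_2$-norm at most $M\|\mathcal H\|_{\rm F}$.

**Assumption 2 (Noise).** The noise is independent of the design, with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=\sigma^2>0$ and $\mathbb E|\xi_i|^3\le M\sigma^3$.

After the design is scaled to unit variance, these assumptions include the setting of [17].

### 3.2 Debiased Estimator of Linear Functionals

Fix an integer $K\ge1$, and assume for simplicity that $10K$ divides $n$. Split the sample into five equal folds $I_f$, $f\in\mathbb Z/5\mathbb Z$, and each fold into $2K$ equal batches. For an index set $I$ and a tensor $\widetilde{\mathcal T}$, let
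$$\mathcal Y(I,\widetilde{\mathcal T})=\widetilde{\mathcal T}+\frac1{|I|}\sum_{i\in I}\big(y_i-\langle\widetilde{\mathcal T},\mathcal X_i\rangle\big)\mathcal X_i .$$

The loading enters through the positive semidefinite weights
$$S_j=\frac{(A_jA_j^\top)^{1/2}}{\|\mathcal A\|_{\rm F}},\qquad \Omega_j=p^{-1/2}I+S_{j+2}\otimes I+I\otimes S_{j+1}+P_{A_j^\top}.\tag{1}$$
Since $\|S_j\|_{\rm F}=1$ and $\operatorname{rank}A_j\le p$,
$$\|\Omega_j\|\le4,\qquad\|\Omega_j\|_{\rm F}\le4\sqrt p.\tag{2}$$

**Procedure $\mathrm{GROW}(\mathcal Y',\mathcal Y'')$.**

1. Let $\Gamma_j$ be the symmetric part of $Y_j'\Omega_jY_j''^\top$. Let $P_j^0$ project onto the eigenvectors of its $r_j$ largest eigenvalues.
2. For $t=1,\dots,t_*=9r+3$, let $P_j^t$ project onto the span of the range of $P_j^{t-1}$ and the $r_j$ leading left singular vectors of $\mathrm{Mat}_j(\mathcal Y'\times_kP_k^{t-1})$, for both $k\ne j$.
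3. Return $\mathcal Y'\times P^{t_*}$.

Steps 1–3 below are carried out once for each fold $f$.

**Step 1: Initialization.** Start from $\widetilde{\mathcal T}=0$. For each of the $K$ successive pairs of batches $(I',I'')$ in $I_f$, replace $\widetilde{\mathcal T}$ by $\mathrm{GROW}(\mathcal Y(I',\widetilde{\mathcal T}),\mathcal Y(I'',\widetilde{\mathcal T}))$. At the end, let $V_j$ contain the $r_j$ leading left singular vectors of $\widetilde T_j$.

**Step 2: Debiasing.** Put $\mathcal Y^{(j)}=\mathcal Y(I_{f+1+j},\widetilde{\mathcal T})$ for $j=0,1,2,3$.

**Step 3: Reconstruction.** Compute
$$\widehat{\mathcal C}=\mathcal Y^{(0)}\times V^\top,\qquad \widehat L_j=V_j+(I-P_{V_j})Y_j^{(j)}V_{-j}\widehat C_j^+,\qquad \widehat{\mathcal T}^{[f]}=\widehat{\mathcal C}\times\widehat L.\tag{3}$$

**Step 4: Averaging.** Put $\widehat{\mathcal T}=\frac15\sum_f\widehat{\mathcal T}^{[f]}$, and report $\langle\widehat{\mathcal T},\mathcal A\rangle$.

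The procedure consists of matrix products and $O(rK)$ spectral decompositions. Its only tuning parameter is $K$.

### 3.3 The Conductance of a Loading

Let $W=(W_1,W_2,W_3)$ range over triples of orthogonal projectors with $\operatorname{range}W_j\subseteq\operatorname{range}U_j$. Such a triple describes a part of the signal that has not yet been found. Define
$$\mathrm{vol}(W)=\sum_j\|W_jT_j\|_{\rm F}^2,\qquad \mathrm{src}(W)=\sum_j\|W_jT_j\Omega_j^{1/2}\|_{\rm F}^2,$$
$$\mathrm{cut}(W)=\sum_{j<k}\|\mathcal T\times_jW_j-\mathcal T\times_kW_k\|_{\rm F}^2 .$$
These measure the size of that part, its visibility to the loading, and its coupling to the rest of the signal. By analogy with the conductance of a graph, put
$$\mu=\min_{W\ne0}\frac{\mathrm{cut}(W)+\mathrm{src}(W)}{\mathrm{vol}(W)},\qquad \phi=\min_{W\ne0,\,P_U}\frac{\mathrm{cut}(W)}{\mathrm{vol}(W)}.$$
The number $\phi$ depends only on the normalized core $\mathcal G/\|\mathcal G\|_{\rm F}$.

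**Proposition 3.1.**

1. Always $p^{-1/2}\le\mu\le4$.
2. Always $\mu\ge\min\{\phi,\ \tau/(3r^2\kappa^2)\}$.
3. For Lebesgue-almost every core, $\phi>0$.
4. If $\mathcal T=\lambda u_1\otimes u_2\otimes u_3$, then $\phi=1$ and
$$\mu\ge\frac13\max\Big\{\max_ju_j^\top S_ju_j,\ \frac{s_{\mathcal A}^2}{\max_j\|A_j\|^2}\Big\}.$$

For an entry of a rank-one signal, $u_j^\top S_ju_j$ is the leverage of its $j$th index. For a full-rank loading with $\|A_j\|\asymp p^{-1/2}\|\mathcal A\|_{\rm F}$, part 4 gives $\mu\asymp1$ already at $\tau\asymp p^{-1/2}$.

### 3.4 Asymptotic Normality of Estimated Linear Functionals

**Theorem 3.1 (Main Theorem: Asymptotic Normality in Tensor Regression).** Under Assumptions 1 and 2, there is a constant $C_0=C_0(r,M)\ge1$ with the following property. Put
$$q=C_0\sqrt{\frac{Kp}{n\mu}},\qquad \Delta=2q\sigma+q^K\|\mathcal T\|_{\rm F},\qquad \nu=\frac{\sigma}{\lambda\sqrt n},$$
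$$\delta=\frac{\Delta}{\min\{\sigma,\lambda\}}+\frac{\nu a_{\mathcal A}+\nu^2\|\mathcal A\|_{\rm F}}{s_{\mathcal A}}.$$
Then
$$\sup_{x}\left|\mathbb P\left(\frac{\sqrt n\,\langle\widehat{\mathcal T}-\mathcal T,\mathcal A\rangle}{\sigma s_{\mathcal A}}\le x\right)-\Phi(x)\right|\lesssim\delta\log^{3/2}\Big(e+\frac1\delta\Big)+K\Big(e^{-p}+\sqrt{K/n}\Big).\tag{4}$$

**Corollary 3.1 (Aligned linear functionals).** Suppose that $\lambda\asymp\|\mathcal T\|_{\rm F}\lesssim\sigma$, $\phi\gtrsim1$ and $\tau\ge p^{-1/2}$. Take $K=1$. If
$$n\lambda^2/\sigma^2\gg p/\tau,\tag{5}$$
then $\sqrt n\langle\widehat{\mathcal T}-\mathcal T,\mathcal A\rangle/(\sigma s_{\mathcal A})\to\mathcal N(0,1)$ in distribution.

**Corollary 3.2 (Arbitrary cores and loadings).** Suppose that $\|\mathcal T\|_{\rm F}\le p^{O(1)}\min\{\sigma,\lambda\}$ and
$$\nu a_{\mathcal A}+\nu^2\|\mathcal A\|_{\rm F}=o(s_{\mathcal A}).\tag{6}$$
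Take $K=\lceil\log p\rceil$, or $K=1$ if $\|\mathcal T\|_{\rm F}\lesssim\sigma$. The same limit holds if $n\gg K(1+\sigma^2/\lambda^2)\,p/\mu$. In particular, $n\gg K(1+\sigma^2/\lambda^2)\,p^{3/2}$ always suffices.

**Remark 1 (Comparison with [17]).** Both terms in (6), divided by $s_{\mathcal A}$, occur in the error bounds of Theorems 3.1 and 3.2 of [17]. So (6) holds whenever those bounds tend to zero.

For a concrete comparison, let $\lambda\asymp\sigma\asymp1$. Let the signal and the loading have rank one, with squared overlap of order $\tau\ge p^{-1/2}$ in each mode. The term $\Omega_3$ in their Theorem 3.2 requires $n\gg p^2\tau$, in addition to an initial estimate. Corollary 3.1 requires $n\gg p/\tau$.

**Remark 2 (Other initial estimates).** The analysis of Steps 2–4 uses only that $\widetilde{\mathcal T}$ is computed from $I_f$ and has error at most $\Delta$, where $\Delta\ge\sigma/\sqrt n$. It therefore applies to any supplied initial estimate with these properties.

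For example, a best Tucker-rank-$(r_1,r_2,r_3)$ approximation of $\mathcal Y'$ has error $O(\|\mathcal Y'-\mathcal T\|_{\rm inj})$. Using it in place of GROW gives (4) with $\mu$ replaced by one, but without a polynomial bound on the running time.

### 3.5 Data-driven Inference of Estimated Linear Functionals

Using the quantities from any one value of $f$, define
$$\widehat\sigma^2=\frac5n\sum_{i\in I_{f+1}}\big(y_i-\langle\widetilde{\mathcal T},\mathcal X_i\rangle\big)^2,$$
$$\widehat s_{\mathcal A}^2=\|\mathcal A\times\widehat L^\top\|_{\rm F}^2+\sum_{j=1}^3\|(I-P_{V_j})A_j\widehat L_{-j}\widehat C_j^+\widehat C_j\|_{\rm F}^2 .$$

**Theorem 3.2.** If the right side of (4) tends to zero, then $\widehat\sigma\widehat s_{\mathcal A}/(\sigma s_{\mathcal A})\to1$ in probability. Consequently
$$\langle\widehat{\mathcal T},\mathcal A\rangle\pm z_{\alpha/2}\,\widehat\sigma\widehat s_{\mathcal A}/\sqrt n$$
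has asymptotic coverage $1-\alpha$.

### 3.6 Computational Optimality of the Sample Size

An estimator has *degree at most $D$* if it is a polynomial of degree at most $D$ in the design entries. Its coefficients may be arbitrary measurable functions of the responses. In this subsection each mode is indexed by $\{0,\dots,p\}$.

**Theorem 3.3.** There is an absolute constant $C_1$ with the following property. Let the design entries be i.i.d. standard Gaussian, let the noise be Gaussian, and let $\mathcal A=e_0\otimes e_0\otimes e_0$. Suppose that $n\ge p$, $p^{-1/2}\le\tau_0\le1$, $\lambda_0>0$, $D\ge1$ and
$$\beta:=\frac{n\lambda_0^2\tau_0}{p\sigma^2}\le(2D)^{-C_1}.$$
There is a finite family of rank-one tensors, all satisfying
$$\lambda_0\le\lambda\le3\lambda_0,\qquad\tau_0/2\le\tau\le2\tau_0,\qquad\tau_0/6\le\mu\le4\tau_0,$$
on which every estimator $\widehat\theta$ of degree at most $D$ has
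$$\max_{\mathcal T}\ \mathbb E\big(\widehat\theta-\langle\mathcal T,\mathcal A\rangle\big)^2\ge\frac{\beta\sigma^2}{2n}.$$

To compare this with (5), take $D$ polylogarithmic in $p$, $\beta=(2D)^{-C_1}$, $\lambda_0\lesssim\sigma$, and $\tau_0=p^{-\gamma}$ with $0<\gamma\le1/2$. Then (5) fails only by a polylogarithmic factor. The risk is nevertheless at least $\sigma^2/(n\operatorname{polylog}p)$, while the efficient variance has order $p^{-2\gamma}\sigma^2/n$. By Remark 2, efficient inference on this family is possible with unrestricted computation.

**Remark 3 (A condition on the core is needed).** Take the family with $\tau_0=p^{-1/2}$ and $\beta=p^{-\epsilon}$, where $0<\epsilon<1/4$. Add an index $*$ to each mode. Add $\lambda_0e_*^{\otimes3}$ to the signal and $p^{-\epsilon}e_*^{\otimes3}$ to the loading. Now $\phi=0$ and $s_{\mathcal A}\asymp\tau\asymp p^{-\epsilon}$, so (5) holds.

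Conditioning on the new design entries reduces any degree-$D$ estimator to one for the original family. Its risk is thus at least $p^{-\epsilon}\sigma^2/(2n)$, which is much larger than $\sigma^2s_{\mathcal A}^2/n$.

## 4 Inference for Tensor PCA

### 4.1 Problem Setting and Estimation

We observe $\mathcal Y=\mathcal T+\sigma\mathcal Z$, where $\mathcal Z$ has i.i.d. standard Gaussian entries and $\sigma$ is known. Draw ten further standard Gaussian tensors $\mathcal W_i$, with average $\overline{\mathcal W}$. The tensors
$$\mathcal Y+\sqrt{10}\,\sigma(\mathcal W_i-\overline{\mathcal W})$$
are independent, have law $\mathcal N(\mathcal T,10\sigma^2I)$, and average to $\mathcal Y$.

Group them into five pairs. In Step 1, let $\widetilde{\mathcal T}$ be GROW applied to pair $f$. In Step 2, let $\mathcal Y^{(j)}$ be the average of pair $f+1+j$. Steps 3 and 4 are unchanged.

### 4.2 Asymptotic Normality and Computational Optimality

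**Theorem 4.1.** Put $\nu=\sigma/\lambda$ and $\delta=\nu\sqrt{p/\mu}+(\nu a_{\mathcal A}+\nu^2\|\mathcal A\|_{\rm F})/s_{\mathcal A}$. Then
$$\sup_x\left|\mathbb P\left(\frac{\langle\widehat{\mathcal T}-\mathcal T,\mathcal A\rangle}{\sigma s_{\mathcal A}}\le x\right)-\Phi(x)\right|\lesssim\delta\log^{3/2}\Big(e+\frac1\delta\Big)+e^{-p}.$$
If $\delta\to0$, then $\widehat s_{\mathcal A}/s_{\mathcal A}\to1$ in probability.

Moreover, Theorem 3.3 holds for polynomials in $\mathcal Y$, with $n=1$ and without the requirement $n\ge p$.

Together with Proposition 3.1, this gives the last two rows of Table 1. The third row holds for every condition number.

## 5 Discussion

Correlation between the loading and the signal lowers the sample size needed for efficient polynomial-time inference, from $p^{3/2}$ down to $p$.

The results have the following limits:

- Constants depend on the rank, and this dependence is not tracked.
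- The estimator splits the sample, though with no asymptotic loss of efficiency.
- The PCA result needs Gaussian noise of known variance, whereas [17] allows sub-Gaussian noise.
- The lower bound concerns low-degree estimators. It is evidence about general polynomial-time algorithms and is not a proof about all of them.
- The lower bound is a worst case over problems with a given alignment or conductance. In regression it matches the upper bound when $\lambda\lesssim\sigma$.

## Appendix A. Proof Sketch of Main Theorems

By (2), the quadratic noise term in $\Gamma_j$ has order $p/n$, compared with $p^{3/2}/n$ for an unweighted unfolding. The first stage of GROW therefore finds what the loading sees. Later stages find what is coupled to the part already found. Since the rank is bounded, the process stalls after boundedly many stages. The missing part then has small cut and small source term, so its volume is small by the definition of $\mu$.

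Formula (3) is exact without noise. Its three high-dimensional inputs come from different folds, so their products create no bias that grows with the dimension. Rotating the folds restores the full sample size in the linear term.

## Appendix B. Proof of Asymptotic Normality

We use Proposition C.1 and Lemma D.1, which are proved below.

### B.1 Proof of Theorem 3.1

We may assume that $\delta$ is smaller than a suitable constant. Since $\mu\le4$, we have $\delta\ge2q\ge\sqrt{Kp/n}$. Hence $q\le1/2$, every batch has at least $p$ observations, and $\delta\ge\max\{\nu,n^{-1/2}\}$. Put
$$m=\log(1/\delta)\in[2,n/5],\qquad h=\sigma\sqrt{m/n}.$$
Then $h/\lambda=\nu\sqrt m$ is small. We repeatedly use that a random variable exceeds $e$ times its $L^m$ norm with probability at most $\delta$.

Until the last paragraph of the proof, condition on the noise variables and assume the event of Lemma D.1.

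**Step 1: The initial error.** Consider a round of the initialization, conditionally on earlier rounds. Its two inputs are independent. By Lemma D.1, they satisfy hypothesis (12) below with
$$\varepsilon=C\big(\sigma+\|\widetilde{\mathcal T}-\mathcal T\|_{\rm F}\big)\sqrt{Kp/n}.$$
For a suitable $C_0$, Proposition C.1 bounds the new error by $q(\sigma+\|\widetilde{\mathcal T}-\mathcal T\|_{\rm F})$, except with probability $Ce^{-p}$. After $K$ rounds the error is at most $\Delta$, except with probability $CKe^{-p}$.

Fix $f$, condition also on fold $I_f$, and assume this bound. The tensors $\mathcal Z^{(j)}=\mathcal Y^{(j)}-\mathcal T$, $0\le j\le3$, are then independent. Since $\Delta\le\sigma$, every fixed $\mathcal H$ satisfies
$$\|\langle\mathcal Z^{(j)},\mathcal H\rangle\|_{L^m}\lesssim h\|\mathcal H\|_{\rm F}.\tag{7}$$

**Step 2: An exact expansion.** Weyl's inequality gives $\|(I-P_{V_j})T_j\|\le2\Delta$. Hence $\|P_{V_j}-P_{U_j}\|\lesssim\delta$. Define
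$$L_j=U_j(V_j^\top U_j)^{-1},\qquad\mathcal C=\mathcal T\times V^\top.$$
Then $V_j^\top L_j=I$, $\|L_j-V_j\|\lesssim\delta$ and $\sigma_{r_j}(C_j)\ge\lambda/2$. Also
$$\mathcal T=\mathcal C\times L,\qquad (I-P_{V_j})T_jV_{-j}=(L_j-V_j)C_j.$$
Write
$$\mathcal N=\mathcal Z^{(0)}\times V^\top,\qquad E_j=(I-P_{V_j})Z_j^{(j)}V_{-j},\qquad R_j=E_j-(L_j-V_j)N_j .$$

By (7), $\|\mathcal N\|_{\rm F}\lesssim h$ except with probability $\delta$. Condition on such an $\mathcal N$. Then $\widehat{\mathcal C}=\mathcal C+\mathcal N$ satisfies $\|\widehat C_j^+\|\le4/\lambda$ and $\widehat C_j\widehat C_j^+=I$. The projectors $\Pi_j=C_j^+C_j$ and $\widehat\Pi_j=\widehat C_j^+\widehat C_j$ differ by $O(h/\lambda)$.

Substitution in (3) gives $\widehat L_j=L_j+R_j\widehat C_j^+$. Therefore
$$\widehat{\mathcal T}^{[f]}-\mathcal T=\mathcal N\times L+\sum_{\emptyset\ne J\subseteq\{1,2,3\}}\mathcal F_J\times_{j\in J}R_j\times_{k\notin J}L_k,\tag{8}$$
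where $\mathcal F_J=\widehat{\mathcal C}\times_{j\in J}\widehat C_j^+$. Since $\mathrm{Mat}_j(\mathcal F_{\{j\}})=\widehat\Pi_j$, we have $\|\mathcal F_J\|_{\rm F}\lesssim\lambda^{1-|J|}$.

**Step 3: Negligible terms.** Let $\mathcal B$ be a fixed tensor. Each mode-$j$ fiber of $\mathcal B$ produces at most $r^2$ entries of $\mathcal B\times_jE_j^\top$. Each such entry is a linear form in $\mathcal Z^{(j)}$ whose coefficient has norm at most that of the fiber. By (7) and Minkowski's inequality in $L^{m/2}$,
$$\big\|\,\|\mathcal B\times_jE_j^\top\|_{\rm F}\big\|_{L^m}\lesssim h\|\mathcal B\|_{\rm F}.$$
The same holds with $R_j$ in place of $E_j$.

The $R_j$ are conditionally independent, so this bound can be applied one mode at a time. Except with probability $C\delta$, all disjoint $J,J'\subseteq\{1,2,3\}$ satisfy
$$\big\|\mathcal A\times_{j\in J}R_j^\top\times_{k\in J'}L_k^\top\big\|_{\rm F}\lesssim h^{|J|}\begin{cases}a_{\mathcal A},&J'\ne\emptyset,\\ \|\mathcal A\|_{\rm F},&J'=\emptyset.\end{cases}\tag{9}$$

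Pair (8) with $\mathcal A$. The terms with $|J|=2$ are $O(h^2a_{\mathcal A}/\lambda)$. The term with $|J|=3$ is $O(h^3\|\mathcal A\|_{\rm F}/\lambda^2)$. The term with $J=\{j\}$ equals $\langle R_j^\top A_jL_{-j},\widehat\Pi_j\rangle$, and replacing $\widehat\Pi_j$ by $\Pi_j$ changes it by $O(h^2a_{\mathcal A}/\lambda)$.

Put $\rho=m^{3/2}\delta\,\sigma s_{\mathcal A}/\sqrt n$. Using $V_j^\top R_j=0$, we obtain
$$\langle\widehat{\mathcal T}^{[f]}-\mathcal T,\mathcal A\rangle=\langle\mathcal H^{(0)},\mathcal N\rangle+\sum_{j=1}^3\langle H^{(j)},R_j\rangle+O(\rho),\tag{10}$$
where $\mathcal H^{(0)}=\mathcal A\times L^\top$ and $H^{(j)}=(I-P_{V_j})A_jL_{-j}\Pi_j$.

**Step 4: The asymptotically normal term.** We claim that
$$\|\mathcal H^{(0)}\times V-\mathcal A^{(0)}\|_{\rm F}+\sum_{j=1}^3\|H^{(j)}V_{-j}^\top-\mathrm{Mat}_j(\mathcal A^{(j)})\|_{\rm F}\lesssim\delta s_{\mathcal A}.\tag{11}$$
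For the first term, use $\mathcal H^{(0)}\times V=\mathcal A^{(0)}\times(VL^\top)$ and $\|V_jL_j^\top-P_{U_j}\|\lesssim\delta$.

For the others, put $O_j=L_{-j}\Pi_jV_{-j}^\top$. Since $T_j^\top=L_{-j}C_j^\top L_j^\top$, we have $O_j=P_{T_j^\top}O_j$. Also $O_j$ is within $O(\delta)$ of the projector $V_{-j}\Pi_jV_{-j}^\top$, which has the same rank as $P_{T_j^\top}$. These two projectors are therefore within $O(\delta)$ of each other, and $\|O_j-P_{T_j^\top}\|\lesssim\delta$. Now
$$H^{(j)}V_{-j}^\top=(I-P_{V_j})(A_jP_{T_j^\top})O_j,\qquad\|A_jP_{T_j^\top}\|_{\rm F}\le s_{\mathcal A},$$
which proves (11).

We now make three replacements in (10):

- Replace $R_j$ by $E_j$, using $\|H^{(j)}\|_{\rm F}\lesssim s_{\mathcal A}$.
- Replace the coefficient of $\mathcal Z^{(j)}$ by $\mathcal A^{(j)}$, using (7) and (11).
- Remove from $\mathcal Z^{(j)}$ the part caused by the initial error, using Lemma D.1 and $\Delta\le\delta\sigma$.

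The last two bounds are applied without conditioning on $\mathcal N$. Each replacement costs $O(\delta hs_{\mathcal A})$, except with probability $C\delta$. Thus
$$\langle\widehat{\mathcal T}^{[f]}-\mathcal T,\mathcal A\rangle=\frac5n\sum_{j=0}^3\sum_{i\in I_{f+1+j}}\xi_i\langle\mathcal X_i,\mathcal A^{(j)}\rangle+O(\rho).$$

Remove all conditioning and average over $f$. Every fold occurs exactly once with each $j$. Except with probability $C\delta+CK(e^{-p}+\sqrt{K/n})$,
$$\langle\widehat{\mathcal T}-\mathcal T,\mathcal A\rangle=\frac1n\sum_{i=1}^n\xi_i\langle\mathcal X_i,\mathcal A^{\rm tan}\rangle+O(\rho).$$
The summands are i.i.d. and centered, with variance $\sigma^2s_{\mathcal A}^2$ and third absolute moment $O(\sigma^3s_{\mathcal A}^3)$. The Berry–Esseen theorem gives an error $O(n^{-1/2})=O(\delta)$ for their standardized sum. Since $\Phi$ is Lipschitz, (4) follows. ∎

### B.2 Proof of the Corollaries

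Under the conditions of Corollary 3.2, $q(1+\sigma/\lambda)\to0$. If $K=\lceil\log p\rceil$, then $q^K$ is eventually smaller than every fixed negative power of $p$. If $K=1$ and $\|\mathcal T\|_{\rm F}\lesssim\sigma$, then $\Delta\lesssim q\sigma$. In both cases the right side of (4) tends to zero.

For Corollary 3.1, Proposition 3.1 gives $\mu\gtrsim\tau$. Condition (5) gives $\nu^2/\tau^2=o(1/(p\tau))=o(1)$. This implies (6), because $a_{\mathcal A}\le\|\mathcal A\|_{\rm F}$. Now apply Corollary 3.2. ∎

### B.3 Proof of Theorem 3.2

Expand $\widehat L_j=L_j+R_j\widehat C_j^+$ in the definition of $\widehat s_{\mathcal A}$. By (9) and the bound on $\widehat\Pi_j-\Pi_j$, its four components differ from $\mathcal H^{(0)},H^{(1)},H^{(2)},H^{(3)}$ by at most
$$C(h/\lambda)a_{\mathcal A}+C(h/\lambda)^2\|\mathcal A\|_{\rm F}\lesssim m\delta s_{\mathcal A}.$$
With (11), this gives $\widehat s_{\mathcal A}/s_{\mathcal A}\to1$ in probability.

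By the triangle inequality and isotropy, $\widehat\sigma$ differs by $O_{\mathbb P}(\Delta)$ from the root mean square of the noise on $I_{f+1}$. That root mean square is $\sigma(1+o_{\mathbb P}(1))$, and $\Delta=o(\sigma)$. ∎

### B.4 Proof of the Upper Bound in Theorem 4.1

Hypothesis (12) holds with $\varepsilon=C\sigma\sqrt p$. The initial error is therefore $O(\sigma\sqrt{p/\mu})=O(\delta\lambda)$, except with probability $Ce^{-p}$. Bound (7) holds with $h=\sigma\sqrt m$, whatever the initial error.

Steps 2–4 of B.1 and the argument for $\widehat s_{\mathcal A}$ now apply, with the third replacement in Step 4 omitted. The averaged linear term is $\sigma\langle\mathcal Z,\mathcal A^{\rm tan}\rangle$, which is exactly Gaussian. ∎

## Appendix C. Preliminary Upper Bounds

### C.1 Error Bound for the Initialization

**Proposition C.1.** Let $\mathcal Y'=\mathcal T+\mathcal Z'$ and $\mathcal Y''=\mathcal T+\mathcal Z''$ be independent. Suppose that both $\mathcal Z=\mathcal Z'$ and $\mathcal Z=\mathcal Z''$ satisfy
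$$\|\langle\mathcal Z,\mathcal H\rangle\|_{L^p}\le\varepsilon\|\mathcal H\|_{\rm F}\quad\text{for every fixed }\mathcal H,\tag{12}$$
where the order of the moment is the dimension $p$. Then, with probability at least $1-Ce^{-p}$,
$$\|\mathrm{GROW}(\mathcal Y',\mathcal Y'')-\mathcal T\|_{\rm F}\lesssim\varepsilon/\sqrt\mu .$$

*Proof.* Let $F_j$ project onto the column space of $\Omega_j^{1/2}T_j^\top$. By Lemma D.2, (2) and Markov's inequality, with probability at least $1-Ce^{-p}$,
$$\|\mathcal Z'\|_{\rm inj}+\|Z_j'\Omega_j^{1/2}F_j\|+\|Z_j''\Omega_j^{1/2}F_j\|\lesssim\varepsilon,\qquad\|Z_j'\Omega_jZ_j''^\top\|\lesssim\varepsilon^2 .$$
For the last bound, first apply the lemma to $\mathcal Z'$, conditionally on $\mathcal Z''$, with the matrix $\Omega_jZ_j''^\top$ of rank at most $p$. Then apply it to $\mathcal Z''$ with the matrix $\Omega_j$. The rest of the proof is deterministic.

**Step 1: The first subspace.** For a unit vector $x$, put $g(x)=\|\Omega_j^{1/2}T_j^\top x\|$. The bounds above give
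$$|x^\top\Gamma_jx-g(x)^2|\le C\varepsilon g(x)+C\varepsilon^2 .$$
The function $g$ vanishes on a subspace of codimension $r_j$. By the min–max principle, all eigenvalues of $\Gamma_j$ after the $r_j$th are at most $C\varepsilon^2$.

If $P_j^0x=0$, it follows that $g(x)^2\le C\varepsilon g(x)+2C\varepsilon^2$, so $g(x)\lesssim\varepsilon$. As $T_j$ has rank $r_j$,
$$\|(I-P_j^0)T_j\Omega_j^{1/2}\|_{\rm F}\lesssim\varepsilon.\tag{13}$$

**Step 2: Growth.** All projectors $P_k^t$ have rank $O(r^2)$. For $j\ne k$,
$$\|\mathrm{Mat}_j(\mathcal Z'\times_kP_k^{t-1})\|\le(\operatorname{rank}P_k^{t-1})^{1/2}\|\mathcal Z'\|_{\rm inj}\lesssim\varepsilon.$$
If $B$ has rank at most $r_j$ and $P$ projects onto the $r_j$ leading left singular vectors of $B+E$, then $\|(I-P)B\|\le2\|E\|$. Hence, for $j\ne k$ and $1\le t\le t_*$,
$$\|\mathcal T\times_j(I-P_j^t)\times_kP_k^{t-1}\|_{\rm F}\lesssim\varepsilon.\tag{14}$$

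**Step 3: A stage at which growth stalls.** Put $D_j^t=P_j^t-P_j^{t-1}$, and consider the $3r+1$ stages $t=2,5,\dots,9r+2$. Fix $j$ and some $k\ne j$. At these stages the projectors $B_k^t=P_k^{t+1}-P_k^{t-2}$ are mutually orthogonal.

We have $I-B_k^t=(I-P_k^{t+1})+P_k^{t-2}$, $D_j^t\preceq P_j^t$ and $D_j^t\preceq I-P_j^{t-1}$. Two applications of (14) give
$$\|\mathcal T\times_jD_j^t\times_k(I-B_k^t)\|_{\rm F}\le C_2\varepsilon$$
for a constant $C_2$.

We claim that $\|D_j^tT_j\|>(r+2)C_2\varepsilon$ at no more than $r$ of these stages. Otherwise, choose unit vectors $x_t\in\operatorname{range}D_j^t$ at $r+1$ stages with $\|T_j^\top x_t\|>(r+2)C_2\varepsilon$. The vectors $z_t=\mathrm{Mat}_j(\mathcal T\times_kB_k^t)^\top x_t$ are orthogonal, and $\|z_t-T_j^\top x_t\|\le C_2\varepsilon$.

Since $\operatorname{rank}T_j\le r$, there is a relation $\sum_tc_tT_j^\top x_t=0$ with $\max_t|c_t|=1$. Then
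$$(r+1)C_2\varepsilon<\Big\|\sum_tc_tz_t\Big\|\le(r+1)C_2\varepsilon,$$
a contradiction.

There is thus a stage $t$ at which $\|D_j^tT_j\|_{\rm F}\lesssim\varepsilon$ for all three modes. Put $Q_j=I-P_j^t$. Since $I-Q_k=P_k^{t-1}+D_k^t$, (14) gives $\|\mathcal T\times_jQ_j\times_k(I-Q_k)\|_{\rm F}\lesssim\varepsilon$. Subtracting the same tensor with $j$ and $k$ exchanged yields
$$\|\mathcal T\times_jQ_j-\mathcal T\times_kQ_k\|_{\rm F}\lesssim\varepsilon.\tag{15}$$

**Step 4: Rounding.** For $k\ne j$, the mode-$j$ fibers of $\mathcal T\times_kQ_k$ lie in the range of $U_j$. So (15) implies $\|(I-P_{U_j})Q_jT_j\|_{\rm F}\lesssim\varepsilon$.

Diagonalize $P_{U_j}Q_jP_{U_j}$ on the range of $U_j$, with orthonormal eigenvectors $e_i$ and eigenvalues $\gamma_i\in[0,1]$. Let $W_j$ project onto the span of those with $\gamma_i>1/2$. For $x=\sum_ix_ie_i$, direct expansion gives
$$\|(Q_j-W_j)x\|^2=\sum_ix_i^2\min\{\gamma_i,1-\gamma_i\}\le2\sum_ix_i^2\gamma_i(1-\gamma_i)=2\|(I-P_{U_j})Q_jx\|^2 .$$
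Applying this to the columns of $T_j$ gives $\|(Q_j-W_j)T_j\|_{\rm F}\lesssim\varepsilon$.

Now (13), (15) and (2) give $\mathrm{cut}(W)+\mathrm{src}(W)\lesssim\varepsilon^2$. By the definition of $\mu$, $\mathrm{vol}(W)\lesssim\varepsilon^2/\mu$. Since $\mu\le4$, we get $\|Q_jT_j\|_{\rm F}\lesssim\varepsilon/\sqrt\mu$. Finally,
$$\|\mathcal Y'\times P^{t_*}-\mathcal T\|_{\rm F}\le\|\mathcal Z'\times P^{t_*}\|_{\rm F}+\sum_j\|Q_jT_j\|_{\rm F}\lesssim\varepsilon/\sqrt\mu.\qquad∎$$

### C.2 Proof of Proposition 3.1

**Part 1.** The lower bound follows from $\Omega_j\succeq p^{-1/2}I$. For the upper bound take $W=P_U$, whose cut is zero, and use (2).

**Part 2.** By definition,
$$\mu\ge\min\{\phi,\ \mathrm{src}(P_U)/\mathrm{vol}(P_U)\}.\tag{16}$$
We have $s_{\mathcal A}^2\le\sum_j\|A_jU_{-j}\|_{\rm F}^2$. After relabeling the modes, there are therefore columns $v$ of $U_2$ and $w$ of $U_3$, and a unit vector $x$, such that
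$$\langle\mathcal A,x\otimes v\otimes w\rangle\ge s_{\mathcal A}/(\sqrt3\,r).$$
Let $B=\sum_ix_i\mathcal A_{i\cdot\cdot}$. Its singular value decomposition and Cauchy–Schwarz give
$$(v^\top Bw)^2\le\big(v^\top(BB^\top)^{1/2}v\big)\big(w^\top(B^\top B)^{1/2}w\big).$$
Also $BB^\top\preceq A_2A_2^\top$ and $B^\top B\preceq A_3A_3^\top$. The square root is operator monotone, so one of $v^\top S_2v$ and $w^\top S_3w$ is at least $\tau/(\sqrt3r)$.

Since $T_kT_k^\top\succeq\lambda^2P_{U_k}$,
$$\mathrm{src}(P_U)\ge2\sum_k\|S_k^{1/2}T_k\|_{\rm F}^2\ge\lambda^2\tau/r.$$
Combine this with $\mathrm{vol}(P_U)\le3r\kappa^2\lambda^2$ and (16).

**Part 3.** If $\phi=0$, compactness gives $W\ne0,P_U$ with $\mathcal T\times_1W_1=\mathcal T\times_2W_2=\mathcal T\times_3W_3$. Then
$$\mathcal T=\mathcal T\times W+\mathcal T\times(P_U-W).$$
So the core is an orthogonal direct sum of two nonzero blocks, each of full Tucker rank.

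Let their sizes be $(c_j)$ and $(d_j)$, so that $d_j\le d_{j+1}d_{j+2}$. Such cores lie in a smooth image of a manifold of dimension
$$\sum_jc_jd_j+c_1c_2c_3+d_1d_2d_3\le\sum_jc_jd_{j+1}d_{j+2}+c_1c_2c_3+d_1d_2d_3<\prod_j(c_j+d_j).$$
There are finitely many choices of sizes, so these cores form a null set.

**Part 4.** Each $W\ne0,P_U$ has cut $2\lambda^2$ and volume $\lambda^2$ or $2\lambda^2$. Thus $\phi=1$. Moreover
$$\mathrm{src}(P_U)/\lambda^2\ge\sum_ju_j^\top S_ju_j+\sum_j\|P_{A_j^\top}u_{-j}\|^2,$$
and $s_{\mathcal A}^2\le\max_k\|A_k\|^2\sum_j\|P_{A_j^\top}u_{-j}\|^2$. The claimed lower bound is at most one, so it follows from (16). ∎

## Appendix D. Concentration Inequalities

**Lemma D.1.** Except with probability $CK\sqrt{K/n}$, every batch $I$ satisfies $\sum_{i\in I}\xi_i^2\le2\sigma^2|I|$. Condition on such noise variables. Let $I$ be a batch or a fold, let $\widetilde{\mathcal T}$ be fixed, and put $\mathcal D=\mathcal T-\widetilde{\mathcal T}$. Then
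$$\mathcal Y(I,\widetilde{\mathcal T})-\mathcal T=\frac1{|I|}\sum_{i\in I}\xi_i\mathcal X_i+\frac1{|I|}\sum_{i\in I}\big(\langle\mathcal D,\mathcal X_i\rangle\mathcal X_i-\mathcal D\big).$$
For $2\le m\le|I|$, the inner products of these two terms with a fixed unit tensor have $L^m$ norms at most $C\sigma\sqrt{m/|I|}$ and $C\|\mathcal D\|_{\rm F}\sqrt{m/|I|}$, respectively.

*Proof.* For independent centered variables $\zeta_i$, the von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_i\zeta_i|^{3/2}\le2\sum_i\mathbb E|\zeta_i|^{3/2}$. Apply it to $\zeta_i=\xi_i^2-\sigma^2$. Markov's inequality and a union bound over the $10K$ batches give the first claim.

The first inner product is a weighted sum of independent centered sub-Gaussian variables. The second is an average of independent centered variables of $\psi_1$-norm $O(\|\mathcal D\|_{\rm F})$. Hoeffding's and Bernstein's inequalities [14, Chapter 2] give the moment bounds. ∎

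**Lemma D.2.** If $\mathcal Z$ satisfies (12), then for every fixed matrix $B$,
$$\big\|\,\|\mathcal Z\|_{\rm inj}\big\|_{L^p}\lesssim\varepsilon,\qquad\big\|\,\|Z_jB\|\,\big\|_{L^p}\lesssim\varepsilon\big(\|B\|+p^{-1/2}\|B\|_{\rm F}\big).$$

*Proof.* A maximum of $N$ variables with $L^p$ norms at most $\varepsilon$ has $L^p$ norm at most $N^{1/p}\varepsilon$. Using $1/6$-nets of three spheres, $\|\mathcal Z\|_{\rm inj}$ is at most twice a maximum of $13^{3p}$ linear forms with unit coefficients. This proves the first bound. If $\operatorname{rank}B\le p$, the same argument with two spheres gives $\big\|\,\|Z_jB\|\,\big\|_{L^p}\lesssim\varepsilon\|B\|$.

In general, split the singular value decomposition of $B$ into consecutive groups of at most $p$ terms, all but the last of size $p$. Write $B=\sum_lB_l$ accordingly. Then
$$\|Z_jB\|^2\le\sum_l\|Z_jB_l\|^2,\qquad\sum_l\|B_l\|^2\le\|B\|^2+\|B\|_{\rm F}^2/p.$$
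Minkowski's inequality in $L^{p/2}$ completes the proof. ∎

## Appendix E. Proof of Computational Optimality

We prove Theorem 3.3, and then the last assertion of Theorem 4.1. By scaling, assume $\sigma=1$.

**Step 1: The prior.** Let $\mathcal T=\lambda_0\,u\otimes v\otimes w$, where
$$u_0=\vartheta/\sqrt{p\tau_0},\qquad v_0=w_0=\sqrt{\tau_0}.$$
Here $\vartheta$ and $\sqrt p\,u_a,\sqrt p\,v_a,\sqrt p\,w_a$, for $1\le a\le p$, are independent uniform signs. Then
$$\langle\mathcal T,\mathcal A\rangle=\vartheta\sqrt{\beta/n},\qquad\|\mathcal T\|_{\rm F}^2=\lambda_0^2\Big(1+\frac1{p\tau_0}\Big)(1+\tau_0)^2\in[\lambda_0^2,8\lambda_0^2].$$
In particular, the norm is not random.

Let $\alpha_j$ be the squared overlap of the normalized $j$th factor with $e_0$. Then $\alpha_1\le1/(p\tau_0)\le\tau_0$ and $\alpha_2=\alpha_3\in[\tau_0/2,\tau_0]$. Since
$$\alpha_2\alpha_3\le s_{\mathcal A}^2\le\sum_{j<k}\alpha_j\alpha_k,$$
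the bounds on $\tau$ hold. The lower bound on $\mu$ follows from part 4 of Proposition 3.1. Taking $W=P_U$ gives $\mu\le p^{-1/2}+2\tau_0+\tau_0^2\le4\tau_0$.

**Step 2: Reduction to cumulants.** Put $\varsigma^2=1+\|\mathcal T\|_{\rm F}^2$. The vector $\bar y=y/\varsigma$ is standard Gaussian and independent of $\mathcal T$. Identify tensors with vectors. Given $(y,\mathcal T)$, the vectors $x_i=\varsigma\mathcal X_i$ are independent, and
$$x_i\sim\mathcal N\big(\bar y_i\mathcal T,\ \varsigma^2I-\mathcal T\mathcal T^\top\big).$$
This covariance dominates $I$. Given $y$, we can therefore realize $x=(x_i)_i$ as $x'+G$, with $G$ standard Gaussian and independent of $(\mathcal T,x')$.

Condition on $y$. Let $\mathsf K_m$ be the order-$m$ array of joint cumulants of $\vartheta$ with $m$ coordinates of $x$. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\,\vartheta f(x)=\sum_{m=1}^D\frac{\langle\mathsf K_m,\mathbb E\nabla^mf(x)\rangle}{m!},\qquad\mathbb Ef(x)^2\ge\sum_{m=0}^D\frac{\|\mathbb E\nabla^mf(x)\|_{\rm F}^2}{m!}.$$
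The identity follows by comparing coefficients of $\zeta$ in
$$\mathbb E\,\vartheta e^{\langle\zeta,x\rangle}=\Big(\sum_{m\ge1}\frac{\langle\mathsf K_m,\zeta^{\otimes m}\rangle}{m!}\Big)\mathbb Ee^{\langle\zeta,x\rangle}.$$
The inequality is Parseval's identity for the Hermite expansion in $G$, followed by Jensen's inequality in $x'$. This is the argument of [13].

Apply Cauchy–Schwarz, first over $m$ and then over $y$. With unconditional expectations, we get
$$(\mathbb E\,\vartheta\widehat\theta)^2\le\mathbb E\widehat\theta^2\sum_{m=1}^D\mathbb E\|\mathsf K_m\|_{\rm F}^2 .\tag{17}$$

Let $g_1,\dots,g_n$ be new independent standard Gaussians. Then
$$\mathbb E\big[e^{\langle\zeta,x\rangle}\mid y,\mathcal T\big]=e^{\varsigma^2\|\zeta\|^2/2}\,\mathbb E_g\exp\Big(\sum_i(\bar y_i+\sqrt{-1}\,g_i)\langle\zeta_i,\mathcal T\rangle\Big).$$
The first factor does not depend on $\mathcal T$. Hence $\mathsf K_m$ is unchanged when $x_i$ is replaced by $(\bar y_i+\sqrt{-1}\,g_i)\mathcal T$.

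Expand each argument by multilinearity and apply Cauchy–Schwarz to the $2^m$ terms. Then sum over the indices of the deterministic factors $\bar y_i$. With $\omega_0=\|\bar y\|$ and $\omega_i=g_i$ for $i\ge1$, this gives
$$\|\mathsf K_m\|_{\rm F}^2\le2^m\sum\operatorname{cum}\big(\vartheta,\ \omega_{i_1}\mathcal T_{a_1b_1c_1},\dots,\omega_{i_m}\mathcal T_{a_mb_mc_m}\mid y\big)^2 .\tag{18}$$
The sum is over $0\le i_l\le n$ and $0\le a_l,b_l,c_l\le p$.

**Step 3: Counting.** The *pattern* of a term records the following for each of the four coordinates $i,a,b,c$: which positions have index zero, and how the other positions are partitioned into *classes* of equal index. There are at most $(m+1)^{4m}$ patterns. For a given pattern, define:

- $z$, the number of positions with $i_l=0$;
- $k$, the number of positions with $a_l=0$;
- $d$, the total number of nonzero indices among all $a_l,b_l,c_l$;
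- $\ell_0$, the sum of (size minus one) over the classes of coordinate $i$;
- $\ell$, the same sum over the classes of coordinates $a,b,c$.

A cumulant with a singleton class vanishes, because an independent centered factor occurs exactly once. Thus we may assume $d\le2\ell$.

Form a graph on the $m+1$ arguments. Join to $\vartheta$ every argument with $a_l=0$, and draw a path through each class. If this graph is disconnected, the arguments split into two independent groups and the cumulant vanishes. The graph has $k+\ell+\ell_0$ edges, so we may also assume $k+\ell+\ell_0\ge m$.

After the deterministic scale factors are removed, each argument is a product of signs and at most one standard Gaussian. The moment–cumulant formula and Hölder's inequality bound the cumulant of such arguments by $(m+1)^{m+1}m!\,m^{m/2}$. The squared scale factor is
$$\|\bar y\|^{2z}\,\lambda_0^{2m}\,p^{-d}\,(p\tau_0)^{-k}\,\tau_0^{3m-k-d}.$$
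The pattern has at most $n^{m-z-\ell_0}p^{d-\ell}$ labelings, and $\mathbb E\|\bar y\|^{2z}\le(3m)^mn^z$. Up to a factor $(2m)^{Cm}$, its expected contribution to (18) is at most
$$\begin{aligned}n^{m-\ell_0}\lambda_0^{2m}p^{-\ell-k}\tau_0^{3m-2k-d}&=\beta^m\,n^{-\ell_0}\,p^{m-k-\ell}\,\tau_0^{2m-2k-d}\\&\le\beta^m(p\tau_0^2)^{m-k-\ell-\ell_0}\le\beta^m .\end{aligned}$$
Here we used $d\le2\ell$, $\tau_0\le1$, $1\le p\tau_0^2\le n$ and $k+\ell+\ell_0\ge m$.

**Step 4: Conclusion.** We have shown that $\mathbb E\|\mathsf K_m\|_{\rm F}^2\le((2D)^C\beta)^m$ for $m\le D$, with $C$ absolute. For $C_1=C+2$, the sum in (17) is at most $1/2$.

We may assume $\mathbb E\widehat\theta^2<\infty$. With $\theta_0=\sqrt{\beta/n}$,
$$\mathbb E(\widehat\theta-\vartheta\theta_0)^2\ge\mathbb E\widehat\theta^2-\theta_0\sqrt{2\,\mathbb E\widehat\theta^2}+\theta_0^2\ge\frac{\theta_0^2}2 .$$
The maximum risk is at least the average risk, which proves Theorem 3.3.

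For tensor PCA, take $x=\mathcal Y$, $x'=\mathcal T$ and $n=1$. There is no coordinate $i$, so $\ell_0=0$ and the inequality $p\tau_0^2\le n$ is not needed. The rest of the argument is the same, and this completes the proof of Theorem 4.1. ∎
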